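# Robust TD Learning without Bellman Completeness: A Sharp Threshold Set by Feature Autocorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for distributionally robust temporal-difference (TD) learning with function approximation typically need one of two assumptions. Either the uncertainty radius vanishes as the discount factor tends to one, or the value and dual function classes are closed under robust Bellman backups. We show that policy evaluation from one geometrically mixing nominal trajectory needs neither, provided the radius $\delta$ is below an explicit threshold. Let $\rho$ bound the lag-one autocorrelation of the linear value features, and let $L$ be their Lipschitz constant after whitening. The threshold is $\delta L<1-\rho$ for Wasserstein sets and $\delta<(1-\rho)/(1+\rho)$ for $\chi^2$ sets. Below it, our TD algorithm has sample complexity $\tilde O(1/\epsilon^2)$, up to the error of approximating only the true value function and its dual variables. This holds for every discount factor, and for average reward whenever the robust Bellman equation has a solution. The dual update takes time polynomial in the number of features for Wasserstein sets, given the usual minimization over next states, and exponential time for $\chi^2$ sets. Neither threshold can be raised. Above it, even with exact features, the worst-case sample complexity is unbounded for Wasserstein sets and exponential in the horizon for $\chi^2$ sets.

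## 1 Introduction

Distributionally robust reinforcement learning evaluates a policy under the worst transition model in an uncertainty set, using data from a nominal model alone. For large state spaces, the natural benchmark is the theory of non-robust TD learning (Tsitsiklis & Van Roy, 1997; 1999). There, the features have to approximate one function, the true value function, and one trajectory suffices at any discount factor. We ask when robust policy evaluation has a guarantee of this kind.

One line of work obtains convergence by making the projected robust Bellman operator a contraction (Tamar et al., 2014; Badrinath & Kalathil, 2021; Köse & Ruszczyński, 2021; Zhou et al., 2023). The contraction comes from discounting, so the permitted radius tends to zero as $\gamma\to1$. These methods also need an oracle for the robust backup, or an uncertainty set that admits an unbiased estimate of it.

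A second line allows every discount factor by assuming completeness (Panaganti et al., 2022). Our starting point is the single-trajectory method of Mandal et al. (2025a), which uses a target network and linear approximation of the dual variables. It attains $\tilde O(1/\epsilon^2)$ for total variation and Wasserstein sets. A later version treats Q-learning with $\chi^2$ sets at rate $\tilde O(1/\epsilon^6)$ (Mandal et al., 2025b). Both bounds contain primal and dual approximation errors that are suprema over the entire value class. These errors can be large even when the true solution is represented exactly.

Other results concern different settings. Liang et al. (2024) give a tabular analysis, and Wang & Zou (2021) prove convergence to stationary points under contamination. Li et al. (2026) treat mixtures of finitely many kernels, each of which can be sampled. A recent preprint (arXiv:2612.39376) avoids completeness by minimizing a Bellman residual, and bounds the value error through a family of distributions closed under all admissible kernels.

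**Contributions.**

1. **Finite-time guarantees without completeness.** Below a threshold set by the autocorrelation of the features, we obtain $\tilde O(1/\epsilon^2)$ sample complexity for Wasserstein and $\chi^2$ sets. Approximation errors are measured only at the true solution (Theorem 1). The permitted radius stays positive at $\gamma=1$.

2. **A different way to learn the dual variables.** We compete with the dual class under many weightings of the state space at once. This removes the need for dual completeness without shrinking the threshold.

3. **Matching lower bounds.** The Wasserstein condition is sharp at every discount factor (Theorem 2). The $\chi^2$ condition is sharp for guarantees that are uniform in the discount factor (Theorem 3). Both statements are worst-case over instances with the given parameters.

4. **Robust policy iteration.** For $\gamma<1$, suppose the assumptions hold with exact features for all policies with a fixed exploration rate. Then a near-best such policy can be learned from one trajectory (Appendix E).

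Several tools come from earlier work. That mixing can replace discounting in non-robust TD is due to Tsitsiklis & Van Roy (1999); see also Ollivier (2018) and Liu & Olshevsky (2021). Our dual learners adapt defensive forecasting (Vovk et al., 2005), time-selection regret (Blum & Mansour, 2007) and the Prod update (Cesa-Bianchi et al., 2007). Their goal resembles multicalibration (Hébert-Johnson et al., 2018). The floor on the $\chi^2$ scale variable follows Mandal et al. (2025b).

## 2 Model and Preliminaries

**Model.** The state and action spaces are finite, and we write $z=(s,a)$. The nominal kernel $P_0$ and the reward $R(z)\in[-1,1]$ are unknown. The learner observes states, actions and rewards along one trajectory of a fixed policy $\pi$.

**Assumption 1.** *The nominal state-action chain is irreducible and aperiodic, with stationary law $d^\pi$. From any starting point, its $k$-step law is within $C_{\rm mix}\rho_{\rm mix}^k$ of $d^\pi$ in total variation, where $C_{\rm mix}\ge1$ and $\rho_{\rm mix}\in(0,1)$.*

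We write $\mathbb E$ for expectation over a stationary transition $(Z,Z')$, with $Z'=(S',A')$. The $L_2(d^\pi)$ norm is $\|\cdot\|$. We also use

$$\mathrm{sd}(f)=\|f-\mathbb Ef\|,\quad \mathrm{sp}(f)=\max f-\min f,\quad \bar f(s)=\sum_a\pi(a|s)f(s,a),\quad Pf(z)=\mathbb E[f(Z')\mid z].$$

**Robust value functions.** The uncertainty set is $(s,a)$-rectangular (Iyengar, 2005), with components $\mathcal P_z$. For $\gamma\in(0,1]$, define

$$\sigma_z(V)=\min_{q\in\mathcal P_z}q^\top V,\qquad \mathcal TQ(z)=R(z)+\gamma\sigma_z(\bar Q).$$

Let $(Q^*,g^*)$ solve the robust Bellman equation, and define $J^*$, as follows:

$$Q^*+g^*=\mathcal TQ^*,\qquad J^*:=g^*+(1-\gamma)\mathbb EQ^*. \tag{1}$$

For $\gamma<1$ a solution exists. The robust action-value function is $Q^{{\rm rob},\pi}=Q^*+g^*/(1-\gamma)$, so $J^*=(1-\gamma)\mathbb EQ^{{\rm rob},\pi}$. For $\gamma=1$ we assume that a solution exists. Summing (1) along trajectories then shows that $J^*$ is the worst-case average reward. In both cases $|J^*|\le1$. The goal is to estimate $J^*$, and $Q^*$ up to a constant.

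### 2.1 Robust TD Learning without Completeness: Challenges

**Function approximation.** We use $Q_\theta=\phi^\top\theta$ with $\phi(z)\in\mathbb R^{n_\theta}$, and dual features $\psi(z)\in\mathbb R^{n_\lambda}$. Assume $\|\phi(z)\|_2,\|\psi(z)\|_2\le1$ and $\mathrm{Cov}(\phi(Z))\succeq\mu I$ with $\mu>0$. Let

$$\mathcal U=\{v=w^\top(\phi-\mathbb E\phi):\ \|v\|=1\}.$$

Let $\rho\in[0,1)$ satisfy

$$\rho_v:=\mathbb E[v(Z)v(Z')]\le\rho\qquad\text{for all }v\in\mathcal U. \tag{2}$$

Such a $\rho$ always exists, because $1-\rho_v$ is at least the spectral gap of the symmetrized chain. Condition (2) involves only the covariance and lag-one covariance of the features.

**Key challenges.** There are two obstacles. First, the adversary's kernel need not preserve $d^\pi$, so it can destroy the negative drift on which TD learning relies. Second, the dual features are adequate only at $Q^*$. At any other iterate the estimated backup is biased, and the bias can be as large as the drift. A small average bias does not help enough, because the bias may concentrate on the states that dominate the TD update.

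## 3 Robust TD Learning with Realizable Features

### 3.1 Uncertainty Sets

**Wasserstein-$\ell$ uncertainty set.** Let $d$ be a metric on states with diameter at most one. Let $\ell\in[1,\infty)$, $\delta\in(0,1]$ and $\mathcal P_z=\{q:W_\ell(q,P_0(\cdot|z))\le\delta\}$. The dual variable is $\lambda\ge0$, and the dual integrand (Gao & Kleywegt, 2023) is

$$F(V,\lambda;s')=\min_y\Big\{V(y)+\lambda\big((d(s',y)/\delta)^\ell-1\big)\Big\}. \tag{3}$$

Let $L$ be such that $\bar v$ is $L$-Lipschitz for every $v\in\mathcal U$. Total variation is the case of the discrete metric with $\ell=1$.

**$\chi^2$ uncertainty set.** Let $\delta>0$ and $\mathcal P_z=\{q\ll P_0(\cdot|z):\chi^2(q\|P_0(\cdot|z))\le\delta\}$. The dual variable is $\lambda=(\eta,u)$ with $u\ge0$, and

$$F(V,\lambda;s')=V(s')+\sqrt\delta\inf_{x\ge-1/\sqrt\delta}\Big\{x(V(s')-\eta)+\frac u2(x^2-1)\Big\}. \tag{4}$$

Here $1+\sqrt\delta\,x$ stands for the adversary's likelihood ratio.

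For either set, define the *dual gap*

$$D(V,\lambda;z)=\sigma_z(V)-\mathbb E[F(V,\lambda;S')\mid z].$$

By Lagrangian duality it is nonnegative, and its infimum over $\lambda$ is zero. Finally, define

$$\kappa=\begin{cases}\rho+\delta L&\text{(Wasserstein)},\\[1mm] \max_{0\le t\le\rho}\big\{t+\sqrt{\delta(1-t^2)}\big\}&(\chi^2),\end{cases}\qquad\qquad m=1-\gamma\kappa.$$

Our condition is $m>0$. It holds for all $\gamma\in(0,1]$ exactly when $\delta L<1-\rho$ in the first case, and $\delta<(1-\rho)/(1+\rho)$ in the second.

### 3.2 Algorithm and Main Results

#### 3.2.1 Robust Policy Evaluation Algorithm

Fix a bound $B\ge1$. The inner loop holds $\theta$ fixed and runs an online dual learner. The outer loop takes one centered TD step.

> **Algorithm 1: Robust TD with a weighted-regret dual learner**
>
> Set $\theta_0=0$. For $t=0,\dots,2T-1$:
>
> 1. Set $V=\bar Q_{\theta_t}$ and reset the dual learner.
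> 2. For $k=1,\dots,K$, skip $n_{\rm skip}$ transitions and read the next one, $(Z_k,R(Z_k),S_k')$. Obtain $\lambda_k(Z_k)$ from the learner, set
> $$TD_k=R(Z_k)+\gamma F(V,\lambda_k(Z_k);S'_k)-Q_{\theta_t}(Z_k),$$
> and update the learner.
> 3. With $\hat\phi=\frac1K\sum_k\phi(Z_k)$, set
> $$\Delta_t=\tfrac1K\textstyle\sum_k(\phi(Z_k)-\hat\phi)\,TD_k,\qquad J_t=\tfrac1K\sum_k\big[TD_k+(1-\gamma)Q_{\theta_t}(Z_k)\big].$$
> 4. Let $\theta_{t+1}$ be the projection of $\theta_t+\alpha\Delta_t$ onto $\{\|\theta\|_2\le B\}$.
>
> Output the averages $\hat\theta$ and $\hat J$ of $\theta_t$ and $J_t$ over $T\le t<2T$, with $\hat J$ clipped to $[-1,1]$.

The learner competes with *comparators* $(h,\lambda)$, each consisting of a weight function $h\ge0$ and a dual function $\lambda$.

**Wasserstein learner.** Comparators have the form

$$h=\langle H,(1,\phi)^{\otimes2}\rangle\ge0,\qquad \lambda=\psi^\top\nu+\lambda_0\ge0,$$

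with $\|H\|_2\le2/\mu$, $\|\nu\|_2\le B$ and $0\le\lambda_0\le2B/\gamma$. The learner stores one tensor, starting from $M_1=0$. Put

$$\zeta(z,\lambda)=(1,\phi(z))^{\otimes2}\otimes(\psi(z),1,\lambda),\qquad A_{k,z}(\lambda)=\langle M_k,\zeta(z,\lambda)\rangle.$$

The function $A_{k,z}$ is affine. Choose

$$\lambda_k(z)=\begin{cases}0&\text{if }A_{k,z}(0)\le0,\\ 2B&\text{if }A_{k,z}(0)>0\text{ and }A_{k,z}(2B)\ge0,\\ \text{the root of }A_{k,z}&\text{otherwise.}\end{cases}$$

Let $y_k$ attain the minimum in (3) for this multiplier and $s'=S_k'$. Set $G_k=(d(S'_k,y_k)/\delta)^\ell-1$, replaced by its positive part if $\lambda_k(Z_k)=0$. Update

$$M_{k+1}=M_k+G_k\,\zeta(Z_k,\lambda_k(Z_k)).$$

A step costs $O(n_\theta^2n_\lambda)$ operations and one evaluation of (3).

**$\chi^2$ learner.** Comparators have the form

$$h=(w^\top\phi+w_0)_+,\qquad \eta=\psi^\top\nu_1+c_1+c_2h,\qquad u=(\psi^\top\nu_2)_++|c_3|+|c_4|h+K^{-1/2},$$

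with every coordinate of every parameter in $[-B',B']$, where $B'=\lceil4B/\sqrt\mu\rceil$. The number $A=6(n_\theta+n_\lambda)B'^2$ bounds $h$, $B+|\eta|$ and $u$.

Let $\mathcal G$ index the comparators whose parameters are multiples of $K^{-2}$. Start from $W_1(j)=1$ and choose

$$\lambda_k(z)=\frac{\sum_{j\in\mathcal G}W_k(j)h^j(z)\lambda^j(z)}{\sum_{j\in\mathcal G}W_k(j)h^j(z)}.$$

The denominator is positive because $h\equiv1$ is on the grid. With $\varsigma=\tau/(200A^3\sqrt K)$, update

$$W_{k+1}(j)=W_k(j)(1+\varsigma X_k^j),\qquad X^j_k=\gamma h^j(Z_k)\big[F(V,\lambda^j(Z_k);S_k')-F(V,\lambda_k(Z_k);S_k')\big].$$

The size of $\mathcal G$ is exponential in $n_\theta+n_\lambda$ and independent of the number of states.

#### 3.2.2 Main Results

Suppose $\|Q^*\|_\infty\le B$. Fix any $\theta^\circ$ with $\|\theta^\circ\|_2\le B$. Fix any dual function $\lambda^\circ$ that satisfies the sign constraint at every $z$ and whose coordinates have the form $\psi^\top\nu$ with $\|\nu\|_2\le B$. Write $D^\circ(z)=D(\bar Q^*,\lambda^\circ(z);z)$, and define

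$$(\epsilon_{\rm approx},\epsilon_{\rm dual})=\begin{cases}\big(\mathrm{sp}(Q_{\theta^\circ}-Q^*),\ \|D^\circ\|_\infty\big)&\text{(Wasserstein)},\\ \big(\mathrm{sd}(Q_{\theta^\circ}-Q^*),\ \|D^\circ\|\big)&(\chi^2).\end{cases}$$

Both errors concern $Q^*$ alone.

Below, $C$ denotes an absolute constant. The symbol $\mathsf P$ denotes a quantity bounded by a fixed polynomial in $B$, $1/\mu$, $1/m$, $n_\theta$, $n_\lambda$, $\log(K/\beta)$ and, for Wasserstein sets, $\delta^{-\ell}$. Both may change from line to line.

**Theorem 1 (Finite-time bound).** *There is an absolute constant $c_0\in(0,1)$ with the following property. In the setting above, let Assumption 1 hold and let $m>0$. For $K\ge3$ and $\beta\in(0,1)$, run Algorithm 1 with*

$$\alpha=c_0m,\quad \tau=c_0m\sqrt\mu,\quad T=\Big\lceil\frac{\log K}{\alpha m\mu}\Big\rceil,\quad n_{\rm skip}=\Big\lceil\frac{\log(4TKC_{\rm mix}/\beta)}{\log(1/\rho_{\rm mix})}\Big\rceil.$$

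*Then, for either uncertainty set, with probability at least $1-\beta$,*

$$\mathrm{sd}(Q_{\hat\theta}-Q^*)+|\hat J-J^*|\ \le\ C\,\frac{\epsilon_{\rm approx}+\epsilon_{\rm dual}}{1-\gamma\kappa}+\frac{\mathsf P}{\sqrt K}.$$

The algorithm reads $2TK(n_{\rm skip}+1)$ transitions, which gives the following.

**Corollary 1 (Sample complexity).** *Under the assumptions of Theorem 1, $\tilde O(1/\epsilon^2)$ transitions make the last term at most $\epsilon$. If $\kappa<1$, the bound is uniform over $\gamma\in(0,1]$ for a given $B$.*

Since $Q^*$ may be shifted by a constant, $B$ measures the size of relative values. It need not grow like $1/(1-\gamma)$.

For the lower bounds, call an instance *exact* if it has one action, $n_\theta,n_\lambda\le2$, and satisfies the standing assumptions above with $\epsilon_{\rm approx}=\epsilon_{\rm dual}=0$. Its *constants* are $(B,\mu,C_{\rm mix},\rho_{\rm mix})$. An estimator sees $n$ steps of a stationary trajectory with their rewards. It may know the features and even $P_0$.

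**Theorem 2 (Wasserstein lower bound).** *Fix $\ell\ge1$, $\gamma\in(0,1]$, $\rho\in[0,1)$ and $\omega$ with $\gamma(\rho+\omega)>1$. There are $\delta,c>0$ and fixed constants such that, for every $n$, there are two exact instances satisfying (2) and $\delta L\le\omega$ with the following property. On one of them, any given estimator has $|\hat J-J^*|\ge c$ with probability at least $1/3$.*

**Theorem 3 ($\chi^2$ lower bound).** *Fix $\rho\in(0,1)$ and $\delta>(1-\rho)/(1+\rho)$. There are $c,k_0>0$ and fixed constants such that, for every integer $k\ge k_0$ and every $\gamma\in[1-1/k,1]$, there are two exact instances satisfying (2) with the following property. On one of them, any given estimator with $n\le(1+\delta)^k/4$ has $|\hat J-J^*|\ge c/k$ with probability at least $1/3$.*

For average reward, the sample complexity under $\chi^2$ uncertainty therefore jumps from $\tilde O(1/\epsilon^2)$ to $e^{\Omega(1/\epsilon)}$ as $\delta$ crosses $(1-\rho)/(1+\rho)$.

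## 4 Key Ideas and Proof Outline

Fix $\theta$ with $\|\theta\|_2\le B$. Write the centered part of $Q_\theta-Q_{\theta^\circ}$ as $rv$, with $r\ge0$ and $v\in\mathcal U$. Define

$$Y=\mathcal TQ_\theta-Q_\theta,\qquad D^\lambda(z)=D(\bar Q_\theta,\lambda(z);z),\qquad \hat D=\frac\gamma K\sum_{k=1}^KD^{\lambda_k}.$$

The inner loop measures $Y-\hat D$ in place of $Y$. The TD step moves toward $\theta^\circ$ if $\mathbb E[v(Y-\hat D)]<0$.

**Idealized drift.** Suppose the features and backups are exact. The nominal kernel contributes $-(1-\gamma\rho_v)r$ to $\mathbb E[vY]$. The adversary adds at most $\gamma\delta Lr$ for Wasserstein sets, and at most $\gamma\sqrt{\delta(1-\rho_v^2)}\,r$ for $\chi^2$ sets. This is the origin of $\kappa$.

**Bias term analysis.** Since $\hat D\ge0$, the bias is harmful only where $v<0$. It therefore suffices to control $\mathbb E[h\hat D]$ for one weight $h\ge(-v)_+$.

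The dual class need not contain the optimal dual for $Q_\theta$. However, $F$ is superadditive in $(V,\lambda)$, so we can add an explicit dual for the error $rv$ to the dual for $Q^*$. This comparator loses no more than the idealized drift bound has already charged to the adversary. The bias therefore does not lower the threshold.

Put $\epsilon_0=\epsilon_{\rm approx}+\epsilon_{\rm dual}+K^{-1/2}$ and $g_\theta=J^*-(1-\gamma)\mathbb EQ_\theta$.

**Lemma 1.** *Let $m>0$. Then $\|Y-g_\theta\|\le3(r+\epsilon_0)$. Moreover, there are comparators $(h,\lambda)$ and $(1,\tilde\lambda)$ with $h\ge(-v)_+$ such that*

$$\mathbb E[vY]+\gamma\mathbb E[hD^\lambda]\le-mr+4\epsilon_0,\qquad \max\big\{\gamma\mathbb E[hD^\lambda],\ \gamma\mathbb ED^{\tilde\lambda}\big\}\le2(r+\epsilon_0).$$

**Learning the dual and handling the noise.** The direction $v$ is unknown, which is why the learner must compete with all comparators. In the next lemma, $\mathbb E$ averages over a fresh $Z$ with the random function $\hat D$ held fixed.

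**Lemma 2.** *Use the parameters of Theorem 1, and suppose the $K$ transitions are independent and stationary. Fix a comparator $(h,\lambda)$, and let $\varphi=(1,\phi-\mathbb E\phi)$. Each of the following holds with probability at least $1-\beta'$, where $\beta'=\beta/(16T)$:*

$$\mathbb E[h\hat D]\le(1+\tau)\,\gamma\mathbb E[hD^\lambda]+\mathsf P/\sqrt K, \tag{5}$$

$$\Big\|\frac1K\sum_k\varphi(Z_k)TD_k-\mathbb E[\varphi(Y-\hat D)]\Big\|_2\le\tau\,\mathbb E\hat D+\mathsf P/\sqrt K. \tag{6}$$

Together, the lemmas give a geometric recursion for $\|\theta_t-\theta^\circ\|_2^2$.

**Lower bounds.** Above the threshold, the adversary can make a feature reproduce itself from one step to the next. Its coefficient then cancels from the Bellman equation at every commonly visited state, and only rare states determine it.

## 5 Discussion

Below the thresholds, robust policy evaluation needs features only for the true solution. Above them, realizability and nominal mixing do not give a comparable guarantee, so some further assumption is needed. The completeness-based bounds of Mandal et al. (2025a; 2025b) apply at larger radii and complement ours. Three questions remain.

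1. We do not know whether the $\chi^2$ threshold can be reached in time polynomial in the number of features.
2. The lower bounds constrain the autocorrelation of the features. A spectral gap for the whole chain is a stronger assumption and might permit a larger radius.
3. Theorem 2 uses a non-discrete metric. Theorem 1 covers total variation, but we make no claim of sharpness for that case.

## A Contents

Section B proves Lemma 1. Section C proves Lemma 2 and Theorem 1. Section D proves Theorems 2 and 3. Section E treats policy iteration.

## B Drift Conditions for the Two Uncertainty Sets: Proof of Lemma 1

Since $m>0$, we have $\gamma\delta L\le1$ for Wasserstein sets and $\gamma\sqrt\delta\le1$ for $\chi^2$ sets. Write

$$e:=Q_\theta-Q^*=rv+\xi+c,$$

where $\xi$ is the centered part of $Q_{\theta^\circ}-Q^*$ and $c=\mathbb Ee$. Then $\|\xi\|\le\epsilon_{\rm approx}$. Each of $r$, $\|\xi\|$, $|c|$ and $\mathrm{sd}(e)$ is at most $2B$.

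Define $N(z)=\sigma_z(\bar Q_\theta)-\sigma_z(\bar Q^*)-Pe(z)$. Since $\sigma_z$ is a minimum of linear functions,

$$|N(z)|\le\max_{q\in\mathcal P_z}\big|(q-P_0(\cdot|z))^\top\bar e\big|. \tag{7}$$

Equation (1) gives

$$Y=g_\theta+(\gamma P-I)(rv+\xi)+\gamma N. \tag{8}$$

We show below that $\gamma\|N\|\le r+\epsilon_{\rm approx}$ for both sets. As $P$ is nonexpansive in $L_2(d^\pi)$, this proves the first claim.

Both (3) and (4) are infima of functions linear in $(V,\lambda)$. Hence

$$F(V+V',\lambda+\lambda';s')\ge F(V,\lambda;s')+F(V',\lambda';s').$$

Suppose that at some $z$ we have $\mathbb E[F(\bar e,\lambda'(z);S')\mid z]\ge Pe(z)-\Omega(z)$. Then $\lambda=\lambda^\circ+\lambda'$ satisfies, at that $z$,

$$D^\lambda\le D^\circ+N+\Omega. \tag{9}$$

If this holds wherever $h>0$, then (8) and (9) give

$$\mathbb E[vY]+\gamma\mathbb E[hD^\lambda]\le-(1-\gamma\rho_v)r+2\|\xi\|+\mathbb E[hD^\circ]+\gamma\mathbb E[(v+h)N]+\gamma\mathbb E[h\Omega]. \tag{10}$$

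### B.1 Wasserstein Uncertainty Set

Let $\Omega=\delta Lr+\epsilon_{\rm approx}$. Since $W_1\le W_\ell$, (7) gives $|N|\le\Omega$. In particular, $\gamma\|N\|\le r+\epsilon_{\rm approx}$.

Take the constant $\lambda'=\delta Lr/\ell\le2B/\gamma$. For a state $y$, put $x=d(s',y)/\delta$. Then

$$\bar e(y)\ge\bar e(s')-\delta Lr\,x-\epsilon_{\rm approx},\qquad \lambda'(x^\ell-1)\ge\delta Lr\,(x-1).$$

Thus $F(\bar e,\lambda';s')\ge\bar e(s')-\Omega$, and (9) holds everywhere.

Choose $h=(v-1)^2/4$, so that $v+h=(v+1)^2/4$. Both functions are nonnegative and have mean $1/2$. The coefficient tensor of $h$ has norm at most $5/(4\mu)$, so $(h,\lambda)$ is a comparator. The last two terms of (10) total at most $\gamma\Omega$. Hence (10) is at most $-mr+3\epsilon_0$.

Finally, (9) gives $\gamma D^\lambda\le2(r+\epsilon_0)$ pointwise. The remaining claims follow with $\tilde\lambda=\lambda$.

### B.2 $\chi^2$ Uncertainty Set

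Assumption 1 implies $|\rho_v|<1$. Put

$$b=\sqrt{1-\rho_v^2},\qquad \vartheta(z)=\mathbb E\big[(\bar v(S')-\rho_vv(z))^2\mid z\big].$$

By Jensen's inequality and stationarity, $\mathbb E\vartheta\le b^2$. Applying Cauchy–Schwarz in (7) gives

$$|N|\le\sqrt\delta\big(r\sqrt\vartheta+\sqrt{P\xi^2}\big).$$

In particular, $\gamma\|N\|\le r+\|\xi\|$. The inequality $2v\sqrt\vartheta\le\vartheta/b+bv^2$ also gives

$$\mathbb E[v_+N]\le\frac{r\sqrt\delta}2\,\mathbb E\big[\mathbf 1_{v>0}(\vartheta/b+bv^2)\big]+\sqrt\delta\|\xi\|. \tag{11}$$

Dropping the constraint on $x$ in (4) shows that, for $u>0$,

$$F(V,(\eta,u);s')\ge V(s')-\frac{\sqrt\delta}2\Big(\frac{(V(s')-\eta)^2}u+u\Big). \tag{12}$$

Choose $h=(-v)_+$, so that $v+h=v_+$. To the three parts $rv$, $\xi$ and $c$ of $e$, assign the respective duals

$$(-\rho_vrh,\ rbh),\qquad(0,\ \|\xi\|h),\qquad(c,\ K^{-1/2}).$$

Let $\lambda'$ be their sum. Then $(h,\lambda^\circ+\lambda')$ is a comparator.

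On $\{h>0\}$ we have $h=-v$. There, apply superadditivity and then (12) to each part. A part that vanishes identically contributes $F(0,0;\cdot)=0$. This yields (9) with a function $\Omega$ satisfying

$$\mathbb E[h\Omega]\le\frac{r\sqrt\delta}2\,\mathbb E\big[\mathbf 1_{v<0}(\vartheta/b+bv^2)\big]+\sqrt\delta\big(\|\xi\|+K^{-1/2}\big). \tag{13}$$

The indicators in (11) and (13) are disjoint, so the two leading terms total at most $r\sqrt\delta\,b$. Since $\rho_v+\sqrt\delta\,b\le\kappa$, the right side of (10) is at most $-mr+4\epsilon_0$. Equations (9) and (13), with $\|h\|\le1$, also give $\gamma\mathbb E[hD^\lambda]\le2(r+\epsilon_0)$.

For the constant weight, take $\tilde\lambda=\lambda^\circ+(c,\ \mathrm{sd}(e)+K^{-1/2})$. By (12), we obtain (9) with $\mathbb E\Omega\le\sqrt\delta(\mathrm{sd}(e)+K^{-1/2})$. Hence $\gamma\mathbb ED^{\tilde\lambda}\le2(r+\epsilon_0)$. ∎

## C Convergence Analysis of Algorithm 1

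Within an inner loop, $\mathbb E_k$ denotes expectation given the first $k-1$ samples. These samples determine the whole function $\lambda_k(\cdot)$. Therefore

$$\mathbb E_k[\varphi(Z_k)TD_k]=\mathbb E[\varphi(Y-\gamma D^{\lambda_k})].$$

For a comparator $(h,\lambda)$, let

$$X_k=\gamma h(Z_k)\big[F(V,\lambda(Z_k);S_k')-F(V,\lambda_k(Z_k);S_k')\big].$$

Its conditional mean is $\mathbb E_kX_k=\gamma\mathbb E[h(D^{\lambda_k}-D^\lambda)]$.

### C.1 Inner Loop for Wasserstein Sets: Proof of Lemma 2

We first check that $G_kA_{k,Z_k}(\lambda_k(Z_k))\le0$.

- At a root of $A_{k,Z_k}$, the product is zero.
- At $\lambda_k(Z_k)=0$, we have $A_{k,Z_k}(0)\le0$ and $G_k\ge0$.
- At $\lambda_k(Z_k)=2B$, we have $A_{k,Z_k}(2B)\ge0$. Comparing $y_k$ with $y=S_k'$ in (3) gives $2B(G_k+1)\le\mathrm{sp}(V)\le2B$, so $G_k\le0$.

Expanding $\|M_{k+1}\|_2^2$ and using $|G_k|\le\delta^{-\ell}$, we obtain

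$$\|M_{K+1}\|_2^2\le\sum_kG_k^2\,\|\zeta(Z_k,\lambda_k(Z_k))\|_2^2\le4(2+4B^2)\delta^{-2\ell}K.$$

The number $G_k$ is a supergradient of $F(V,\cdot\,;S_k')$ on $[0,\infty)$. This remains true after taking its positive part at zero. Since $h\ge0$,

$$\sum_kX_k\le\gamma\sum_kh(Z_k)G_k\big(\lambda(Z_k)-\lambda_k(Z_k)\big)=\gamma\big\langle M_{K+1},H\otimes(\nu,\lambda_0,-1)\big\rangle\le\mathsf P\sqrt K.$$

Finally, $|F(V,\lambda;\cdot)|\le B+\lambda$, so $|X_k|$ and $|TD_k|$ are at most $\mathsf P$. Azuma's inequality applied to $\mathbb E_kX_k-X_k$ gives (5). Applied to each coordinate of $\varphi(Z_k)TD_k$, it gives (6). ∎

### C.2 Inner Loop for $\chi^2$ Sets: Proof of Lemma 2

**The gap controls the variance.** Every comparator, and every convex combination of comparators, satisfies $|V-\eta|\le A$ and $K^{-1/2}\le u\le A$. The minimizer in (4) is

$$x_u=\max\{(\eta-V(s'))/u,\ -1/\sqrt\delta\}.$$

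Hence $|x_u|\le A\sqrt K$ and $|x_{2u}|\ge|x_u|/2$. Using $x_{2u}$ as a feasible point for the problem with scale $u$ gives

$$F(V,(\eta,2u);s')-F(V,(\eta,u);s')\ge\frac{\sqrt\delta\,u}2\,(x_u^2/4-1).$$

By weak duality, the conditional mean of the left side is at most $D:=D(V,(\eta,u);z)$. Therefore

$$\mathbb E[x_u^2\mid z]\le4+\frac{8D}{\sqrt\delta\,u}.$$

The quantity $x_u(V-\eta)+ux_u^2/2$ lies in $[-A|x_u|,0]$. It follows that $|\gamma F|\le2A+\gamma\sqrt\delta A|x_u|$. Since $\gamma\sqrt\delta\le1$,

$$|\gamma F|\le3A^2\sqrt K,\qquad \mathbb E[(\gamma F)^2\mid z]\le16A^2\big(1+\sqrt K\,\gamma D\big). \tag{14}$$

**Proof of (5).** First take a comparator on the grid. By (14), $\varsigma|X_k^j|\le1/2$ for all $j$, so the weights stay positive. Concavity of $F$ in $\lambda$ gives $\sum_jW_k(j)X_k^j\le0$. The total weight therefore never increases, and

$$\prod_k(1+\varsigma X_k)\le|\mathcal G|.$$

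The product $\prod_k(1+\varsigma X_k)^{-1}/\mathbb E_k[(1+\varsigma X_k)^{-1}]$ has mean one. Apply Markov's inequality to it, and use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. With probability at least $1-\beta'$,

$$\sum_k\big(\mathbb E_kX_k-2\varsigma\,\mathbb E_kX_k^2\big)\le\varsigma^{-1}\log(|\mathcal G|/\beta')\le\mathsf P\sqrt K.$$

By (14) and the choice of $\varsigma$,

$$2\varsigma\,\mathbb E_kX_k^2\le\mathsf P/\sqrt K+\tfrac\tau3\,\gamma\mathbb E[h(D^\lambda+D^{\lambda_k})].$$

Rearranging and using $(1+\tau/3)/(1-\tau/3)\le1+\tau$ proves (5) on the grid.

On the range considered, $\gamma F$ is $\mathsf PK$-Lipschitz in $(\eta,u)$ and bounded by $\mathsf P\sqrt K$. Rounding a comparator to the grid thus changes both sides of (5) by at most $\mathsf P/K$.

**Proof of (6).** Let $U_k$ be one coordinate of $\pm\varphi(Z_k)TD_k$, minus its conditional mean. By (14),

$$|U_k|\le\mathsf P\sqrt K,\qquad \mathbb E_kU_k^2\le\mathsf P\big(1+\sqrt K\,\gamma\mathbb ED^{\lambda_k}\big).$$

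Let $\varsigma'>0$ satisfy $\varsigma'|U_k|\le1$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality show that, with probability at least $1-\beta''$,

$$\sum_kU_k\le\varsigma'\sum_k\mathbb E_kU_k^2+\log(1/\beta'')/\varsigma'.$$

Choose $\varsigma'=\tau/(\mathsf P'\sqrt K)$ for a sufficiently large polynomial $\mathsf P'$. A union bound over coordinates and signs gives (6). ∎

### C.3 Outer Loop: Proof of Theorem 1

The left side of the claimed bound never exceeds $4B$. We may therefore assume $\epsilon_{\rm approx}+\epsilon_{\rm dual}\le B$.

**Reduction to independent samples.** Given the earlier retained transitions, the law of each retained transition is within $\beta/(4TK)$ of the stationary law. By successive coupling, all $2TK$ of them agree with independent stationary transitions, except with probability $\beta/2$. We analyze the independent version.

**One iteration.** Condition on $\theta_t$, and write $r$, $v$, $Y$, $\hat D$ for the corresponding quantities. Apply (5) to both comparators of Lemma 1, and apply (6). Also apply Hoeffding's inequality to obtain $\|\hat\phi-\mathbb E\phi\|_2\le\mathsf P/\sqrt K$. Over all iterations, these $8T$ events fail with total probability at most $\beta/2$. We work on the event that all of them hold.

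Put $\bar\epsilon=\epsilon_0+\mathsf P/\sqrt K$. The constant-weight comparator gives $\mathbb E\hat D\le C(r+\bar\epsilon)$. By (6), the average of $TD_k$ is then at most $\mathsf P$ in absolute value. Consequently,

$$\big\|\Delta_t-\mathbb E[(\phi-\mathbb E\phi)(Y-\hat D)]\big\|_2\le C\tau(r+\bar\epsilon)+\mathsf P/\sqrt K. \tag{15}$$

The first claim of Lemma 1, combined with (6) and (15), yields

$$\|\Delta_t\|_2\le C(r+\bar\epsilon),\qquad|J_t-J^*|\le C(r+\bar\epsilon). \tag{16}$$

Next, $-v\hat D\le h\hat D$ and $\|\theta_t-\theta^\circ\|_2\le r/\sqrt\mu$. Equations (5) and (15) and Lemma 1 therefore give

$$\langle\theta_t-\theta^\circ,\Delta_t\rangle\le-mr^2+C\bar\epsilon r+\frac{C\tau}{\sqrt\mu}\,r(r+\bar\epsilon)\le-\tfrac34mr^2+C\bar\epsilon r,$$

provided $c_0$ is small enough.

**Unrolling.** Let $x_t=\|\theta_t-\theta^\circ\|_2^2$, and let $r_t$ be the value of $r$ at iteration $t$. Use nonexpansiveness of the projection, (16) and Young's inequality. For small enough $c_0$,

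$$x_{t+1}\le x_t-\alpha mr_t^2+C\alpha\bar\epsilon^2/m. \tag{17}$$

Since $r_t^2\ge\mu x_t$, the choice of $T$ gives $x_T\le B^2/K+C\bar\epsilon^2/(m^2\mu)$. Sum (17) over $T\le t<2T$ and use $1/(\alpha mT)\le\mu$:

$$\frac1T\sum_{t=T}^{2T-1}r_t^2\le\mu x_T+\frac{C\bar\epsilon^2}{m^2}\le\frac{C\bar\epsilon^2}{m^2}.$$

By convexity, $\mathrm{sd}(Q_{\hat\theta}-Q^*)\le C\bar\epsilon/m$. Averaging (16) gives the same bound for $|\hat J-J^*|$, and clipping cannot increase that error. ∎

## D Proofs of the Lower Bounds

In each construction, the two instances share their kernel and features. Their rewards differ only on a set of stationary probability at most $1/(4n)$. The observations therefore coincide with probability at least $3/4$. On one of the instances, the estimator errs by at least half the difference between the two values of $J^*$ with probability at least $3/8$.

We give unnormalized features and rewards. Dividing the features by a fixed constant, and the rewards, values and duals by another, enforces the normalizations of Section 2. This changes neither $\rho$ nor $L$.

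### D.1 Proof of Theorem 2

**Parameters.** Choose $\rho'\in(-1,\rho)$ such that $b:=1/\gamma-\rho'<\omega$. Choose $b_0>0$ with $(b+b_0)^2+b_0^2<\omega^2$, and let $\varepsilon=b_0/(2b+2b_0)$.

**The chain.** A state is $(x,x^-,w,i)\in\{\pm1\}^3\times\{0,1\}$. The sign $x$ is a symmetric Markov chain with $\mathbb E[x'\mid x]=\rho'x$, and $x^-$ records its previous value. At each step, $w$ is uniform and $i$ is Bernoulli($p$), drawn independently of everything else. Here $0<p\le1/(4n)$. Assumption 1 holds with constants independent of $p$.

States that differ only in $i$ are at distance $\delta(1-p)^{-1/\ell}$. All other distinct states are at distance one. The features are

$$\phi_1=x+i(bx^-+b_0),\qquad\phi_2=w-b_0i.$$

Let $A_0$ be the Euclidean diameter of their range. Fix $\delta\le1/2$ with $\delta A_0<\omega$ and $b_0\delta^{-\ell}\ge8A_0$.

As $p\to0$, the covariance of $\phi$ tends to the identity. The lag-one covariance is zero except for its $(1,1)$ entry, which equals $(\rho'+pb)(1+pb\rho')$ and tends to $\rho'$. For small $p$, therefore, (2) holds, $\delta L\le\omega$, and $\mu$ is bounded below.

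**The robust backup.** Let $Q^\pm=\phi_2\pm\varepsilon\phi_1$. From a state with sign $x$, changing a successor's $i$ from $0$ to $1$ lowers $Q^\pm$ by

$$\Gamma^\pm(x)=b_0\mp\varepsilon(bx+b_0)\ge b_0/2.$$

Making this change for all successors uses exactly the transport budget. It achieves the value $PQ^\pm-(1-p)\Gamma^\pm(x)$.

Now take $\lambda=(1-p)\Gamma^\pm(x)$. The choice $y=s'$ attains the minimum in (3). Indeed, changing $i$ costs $\Gamma^\pm(x)$, and any other move costs at least $2A_0\ge\mathrm{sp}(Q^\pm)$. The dual value thus equals the value just found, so both are optimal. The dual is linear in $\psi=(1,x)$, and

$$\gamma\sigma_z(Q^\pm)=-\gamma b_0\pm\varepsilon(x+\gamma b_0).$$

**The two instances.** Equation (1) holds with

$$g^\pm=\pm\varepsilon\gamma b_0,\qquad R^\pm=\phi_2+\gamma b_0\pm\varepsilon i(bx^-+b_0).$$

The rewards differ only on $\{i=1\}$, which has probability $p$. Since $\mathbb E\phi_1=pb_0\ge0$, we have $J^+-J^-\ge2\varepsilon\gamma b_0$, independently of $n$. ∎

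### D.2 Proof of Theorem 3

**The chain.** Let $p=1/(1+\delta)$ and $k\ge2$. A state is $z=(x,j)\in\{\pm1\}\times\{0,\dots,k\}$. With probability $p$ it moves to $z^+=(x,\min\{j+1,k\})$. Otherwise it resets to $(-x,0)$.

From anywhere, each of $(\pm1,0)$ is reached in two steps with probability at least $(1-p)\min\{p,1-p\}$. Hence Assumption 1 holds with constants independent of $k$. In stationarity, $x$ is uniform and independent of $j$, and $\Pr(j\ge i)=p^i$ for $i\le k$.

The features are

$$\phi_1=\mathbf 1_{j=0},\qquad\phi_2=x\gamma^{k-j}+\frac1k\sum_{i=0}^{k-j-1}\gamma^i.$$

We have $|\phi_2|\le2$, $\gamma^k\ge1/4$ and $|\phi_2(x,j)-\phi_2(x,0)|\le2j/k$. Thus $\phi_2$ equals $\gamma^kx$ plus a constant, up to an $L_2$ error $O(1/k)$ that is uniform in $\gamma$.

The pair $(\phi_1,x)$ has covariance $\mathrm{diag}(p(1-p),1)$ and lag-one covariance $\mathrm{diag}(0,2p-1)$. By hypothesis,

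$$\max\{0,\ 2p-1\}=\max\Big\{0,\ \frac{1-\delta}{1+\delta}\Big\}<\rho.$$

For large $k$, therefore, (2) holds and $\mu$ is bounded below.

**The robust backup.** Let $Q^0=5\phi_1$ and $Q^1=5\phi_1+\phi_2$. For both functions, the reset successor has a higher value than $z^+$. The point mass at $z^+$ has divergence $1/p-1=\delta$, so $\sigma_z(Q)=Q(z^+)$. The dual $(\eta,u)=(Q(z^+),0)$ attains this value in (4). For both functions, it is linear in the single feature $\psi(z)=\phi_2(z^+)$.

**The two instances.** Set $g^0=0$ and $g^1=-1/k$. Define $R^i(z)=Q^i(z)+g^i-\gamma Q^i(z^+)$, so that (1) holds.

For $j<k$ we have $\phi_2(z)-\gamma\phi_2(z^+)=1/k$. The rewards therefore differ only on $\{j=k\}$, which has probability $p^k\le1/(4n)$. Finally,

$$J^0-J^1=\frac1k-(1-\gamma)\mathbb E\phi_2=\frac{\mathbb E\gamma^{k-j}}k\ge\frac1{4k}.\qquad∎$$

## E Robust Policy Iteration

Let $\Pi$ be the set of policies obtained by mixing a deterministic policy with the uniform policy, using a fixed exploration probability.

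**Corollary 2.** *Let $\gamma<1$. Suppose that every $\pi\in\Pi$ satisfies the assumptions of Theorem 1 with common constants and $\epsilon_{\rm approx}=\epsilon_{\rm dual}=0$. Suppose also that the learner may switch policies along its trajectory. Then $\tilde O((1-\gamma)^{-5}\epsilon^{-2})$ transitions suffice to find, with high probability, $\hat\pi\in\Pi$ with $Q^{{\rm rob},\hat\pi}\ge Q^{{\rm rob},\pi}-\epsilon$ for every $\pi\in\Pi$.*

*Proof.* This is the standard argument for approximate policy iteration. Write $Q^\pi$ for $Q^{{\rm rob},\pi}$, and $\mathcal T^\pi$ for the robust operator of $\pi$.

With exact features, $\mathrm{sp}(Q_{\hat\theta}-Q^\pi)\le2\,\mathrm{sd}(Q_{\hat\theta}-Q^\pi)/\sqrt\mu$. Theorem 1 makes this at most $\epsilon'$ using $\tilde O(1/\epsilon'^2)$ transitions. Let $\pi'$ be greedy for $Q_{\hat\theta}$ within $\Pi$. Then

$$\mathcal T^{\pi'}Q^\pi\ge\mathcal T^{\pi''}Q^\pi-\gamma\epsilon'\qquad\text{for all }\pi''\in\Pi.$$

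Taking $\pi''=\pi$ and iterating gives $Q^{\pi'}\ge Q^\pi-\gamma\epsilon'/(1-\gamma)$. Applying $\mathcal T^{\pi'}$ once more gives

$$\max_z\,(Q^{\pi''}-Q^{\pi'})\le\gamma\max_z\,(Q^{\pi''}-Q^\pi)+\frac{\gamma\epsilon'}{1-\gamma}.$$

Take $\epsilon'=\epsilon(1-\gamma)^2/2$, run $\lceil(1-\gamma)^{-1}\log(4/(\epsilon(1-\gamma)))\rceil$ rounds, and apply a union bound over the rounds. ∎
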